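\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{When Is a Locally Optimal Transport Plan Optimal?\\ Traps for the Particle-Evolving Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Traps for the Particle-Evolving Method}
\institute{}
\maketitle

\begin{abstract}
The particle-evolving method searches for an optimal transport plan by moving particles downhill, so it stops when small moves no longer help. We determine when this local optimality is enough. For a smooth twisted cost on $c$-convex domains, locally optimal plans between positive densities are always optimal if and only if the cost satisfies the weak Ma--Trudinger--Wang condition. Among the standard convex costs $h(x-y)$ on $\R^d$, $d\ge2$, only the quadratic ones have this property. For all the others, and for the Wasserstein barycenter problem with three or more marginals, there are Gaussian mixtures for which a locally optimal plan misplaces almost all of the mass. The gradient particle system stays trapped for an open set of initial laws, however large the penalty and the number of particles and however small the bandwidth. As a consequence, we disprove the conjecture of Zemel and Panaretos that smooth positive densities have a unique Karcher mean.
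\end{abstract}

\section{Introduction}

The transport problem of Monge and Kantorovich asks for the cheapest coupling of two probability measures:
\begin{equation}\label{eq:ot}
\min\Big\{\int c(x,y)\,d\gamma(x,y)\ \Big|\ \gamma\in\Pi(\mu_1,\mu_2)\Big\}.
\end{equation}
This is a linear program. It has no spurious local minima as long as mass may be removed from any pair $(x,y)$ and placed at any other. Grid-based solvers use this freedom, but they become unaffordable in high dimension.

Liu, Sun and Zha \cite{LSZ} proposed a grid-free alternative. They replace the marginal constraints by Kullback--Leibler penalties and follow the Wasserstein gradient flow of the resulting energy with a particle system. They expect the particles to approach the optimal plan for strictly convex costs $h(x-y)$, and the barycenter in a multi-marginal variant, and they leave the proof open.

Several related results have appeared since. With added noise, a projected dynamics converges to the entropic plan \cite{CLP}. The question of when its noiseless version solves \eqref{eq:ot} is raised in \cite{SEG}. Global minimizers of a blob discretization are studied in \cite{CEL}. A convergence theorem for the flow of \cite{LSZ} is stated in \cite{CHBM} under convexity hypotheses on the marginals, which our examples do not satisfy.

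In this paper we address the question that underlies such methods: if a plan cannot be improved by moving every particle a little, must it be optimal? For marginals with disconnected supports the answer is clearly no, so we consider positive densities.

Our main contribution is to show that the answer is yes exactly when $c$ satisfies the weak Ma--Trudinger--Wang condition \cite{MTW}. When the condition fails, a small amount of well-placed mass can hold all the remaining mass in a wrong position. The same mechanism operates in the barycenter problem, although its cost is quadratic. There it produces Karcher means that are not barycenters. Such examples were known for marginals with disconnected supports \cite{ABCM}, and were conjectured in \cite{ZP} not to exist for smooth positive densities.

The closest earlier work is in regularity theory. Loeper \cite{Loeper} proved that the condition is necessary for continuity of optimal maps, also using nearly atomic marginals. Under the condition, locally $c$-convex potentials are globally $c$-convex \cite{TW,KM,LT}, and our proof of sufficiency adapts that argument to plans. The main novelty is necessity. Loeper's construction disconnects the set of destinations of one point. We need a piece of the plan that is cut off from the rest in all variables at once. We obtain it by solving a modified problem whose solution stays away from the boundary of the modification, a strategy that McCann \cite{McCann} used for binary stars. For three or more marginals, other failures of two-marginal convex analysis were found by Lim \cite{Lim}.

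Section~2 states the characterization. Section~3 describes the trapping mechanism and its effect on the dynamics. Section~4 treats barycenters, and Section~5 gives two explicit examples. The proofs are in the appendices.

\section{Local Minimizers of the Constrained Entropy Transport Problem}

\subsection{The energy and its traps}

Let $\Omega=\Omega_1\times\dots\times\Omega_m$, where each $\Omega_i$ is $\R^d$ or a bounded open subset of $\R^d$. The cost $c$ is $C^1$ near $\overline\Omega$ and satisfies $0\le c(z)\le C(1+|z|^q)$ for some $q\ge2$. A \emph{plan} is a probability measure $\gamma$ on $\overline\Omega$, and $\gamma_i$ is its $i$-th marginal.

The prescribed marginals $\mu_i$ have finite $q$-th moments, and we use the $W_q$ topology for them. We say that $\mu_i$ has a \emph{positive density} if it is equivalent to Lebesgue measure on $\Omega_i$. Every nonempty open set of marginals contains smooth positive densities, namely Gaussian mixtures conditioned on $\Omega_i$.

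The constrained Entropy Transport functional of \cite{LSZ} is
\[
\E_\Lambda(\gamma)=\int c\,d\gamma+\Lambda\sum_{i=1}^m\KL(\gamma_i\|\mu_i),\qquad 0<\Lambda\le\infty .
\]
With the convention $\infty\cdot0=0$, the case $\Lambda=\infty$ is the optimal transport problem.

\begin{definition}
A plan $\gamma$ of finite energy is an \emph{$r$-local minimizer} if $\E_\Lambda(\gamma)\le\E_\Lambda(\gamma')$ whenever $W_\infty(\gamma,\gamma')\le r$. It is a \emph{local minimizer} if this holds for some $r>0$. A \emph{trap} is a local minimizer that is not a global minimizer.
\end{definition}

The condition $W_\infty\le r$ means that no particle moves farther than $r$. We also name a strong form of failure.

\begin{definition}\label{def:complete}
The cost has \emph{complete traps} if there are open sets $A,B$ at positive distance and a number $\kappa>0$ with the following property. For every $\theta>0$ there are a nonempty open set $\mathcal U$ of marginals and $r,\Lambda_0\in(0,\infty)$ such that, for all marginals in $\mathcal U$ and all $\Lambda\in[\Lambda_0,\infty]$:
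\begin{enumerate}
\item every global minimizer of $\E_\Lambda$ gives $B$ mass greater than $1-\theta$;
\item some $r$-local minimizer $\gamma$ has $\gamma(A)>1-\theta$ and $\E_\Lambda(\gamma)\ge\min\E_\Lambda+\kappa$.
\end{enumerate}
We say that \emph{traps are generic} if, for an open dense set of marginals, $\E_\Lambda$ has a trap for all sufficiently large $\Lambda\le\infty$.
\end{definition}

\subsection{Local versus global optimality}

Let $m=2$. We use the usual setting of regularity theory.

\medskip\noindent
\textbf{(H)} The sets $\Omega_1,\Omega_2$ are bounded, and $c$ is smooth near $\overline\Omega$ with $\det D^2_{xy}c\ne0$. For $(x,y)\in\overline\Omega$, the maps $\nabla_xc(x,\cdot)$ and $\nabla_yc(\cdot,y)$ are injective on $\overline\Omega_2$ and $\overline\Omega_1$, and they send $\Omega_2$ and $\Omega_1$ onto convex sets.

\medskip\noindent
Define $Y(x,\omega)$ by $\nabla_xc(x,Y(x,\omega))=\omega$. At the point $(x,Y(x,\omega))$ put
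\[
\mathfrak S(\xi,\eta)=-\frac{d^2}{ds^2}\Big|_{s=0}D^2_{xx}c\big(x,Y(x,\omega+s\eta)\big)[\xi,\xi].
\]
The weak Ma--Trudinger--Wang condition is
\begin{equation}
\mathfrak S(\xi,\eta)\ge0\quad\text{on }\Omega\text{ whenever }\xi\cdot\eta=0. \tag{MTW}
\end{equation}

\begin{theorem}[Characterization]\label{thm:mtw}
Assume {\rm(H)}.
\begin{enumerate}
\item If {\rm(MTW)} holds, then every local minimizer of $\E_\Lambda$ is a global minimizer, for all marginals with positive densities and all $\Lambda\in(0,\infty]$.
\item If {\rm(MTW)} fails at one point, then $c$ has complete traps.
\end{enumerate}
\end{theorem}

On the whole space the criterion is very restrictive. Call $h:\R^d\to[0,\infty)$ \emph{standard} if it is $C^1$, strictly convex, superlinear and of polynomial growth, and is smooth with positive definite Hessian away from $0$. This includes $|z|^p$ for every $p>1$.

\begin{theorem}[Only quadratic costs are free of traps]\label{thm:h}
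Let $d\ge2$ and $c(x,y)=h(x-y)$ on $\R^d\times\R^d$, with $h$ standard. If $h$ is a quadratic polynomial, the conclusion of Theorem~\ref{thm:mtw}(1) holds. Otherwise $c$ has complete traps, and traps are generic.
\end{theorem}

For powers above two, local optimality does not even give an approximation guarantee.

\begin{theorem}[Universality]\label{thm:univ}
Let $c=|x-y|^p$ with $q=p>2$, let $d\ge3$, and let $H\subset\R^d$ be a subspace of codimension two. Let $\pi$ be any plan on $H\times H$ with finite $p$-th moment. Then $\pi$ is a $W_p$-limit of local minimizers of optimal transport problems between Gaussian mixtures on $\R^d$. In particular, no multiple of the optimal cost bounds the cost of all such local minimizers.
\end{theorem}

\section{Wasserstein Gradient Flow and Its Particle Formulation}

\subsection{Guarded plans and stationary states}

All our traps come from finite configurations. Let $\mu_1^\circ,\dots,\mu_m^\circ$ be finitely supported in $\Omega_1,\dots,\Omega_m$, and call the product of their supports the \emph{grid}. Choose a set $O$ of grid points and a discount $s_o>0$ for each $o\in O$. Let $\mathcal F$ be the set of minimizers of
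\begin{equation}\label{eq:disc}
\int c\,d\gamma-\sum_{o\in O}s_o\,\gamma(\{o\}),\qquad \gamma\in\Pi(\mu_1^\circ,\dots,\mu_m^\circ).
\end{equation}
A \emph{guard} is a point outside $O$ that has positive mass under every plan in $\mathcal F$.

\begin{definition}
The set $\mathcal F$ is \emph{guarded} if, for every $o\in O$, the cost is smooth near $o$ and
\begin{equation}\label{eq:guard}
\nabla_ic(o)\in\operatorname{int}\operatorname{conv}\{\nabla_ic(g): g\text{ is a guard},\ g_i=o_i\},\qquad i=1,\dots,m.
\end{equation}
If in addition $\mathcal F=\{\gamma^\circ\}$, we call $\gamma^\circ$ a \emph{guarded plan}.
\end{definition}

Suppose that a particle at $o$ moves its $i$-th coordinate in some direction. By \eqref{eq:guard}, some guard gains more from that position than the particle does, and exchanging the two coordinates sends the particle back. The mass at $o$ is therefore held in place even when the discount is withdrawn. This effect survives smoothing of the marginals.

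\begin{theorem}[Persistence]\label{thm:persist}
Let $\mathcal F$ be guarded and let $\mathcal V\supset\mathcal F$ be weakly open. There are $r,C,\Lambda_0>0$ and a neighborhood $\mathcal U$ of $(\mu_i^\circ)$ such that, for all marginals in $\mathcal U$ and all $\Lambda\in[\Lambda_0,\infty]$, the energy $\E_\Lambda$ has an $r$-local minimizer $\gamma\in\mathcal V$. Moreover,
\begin{equation}\label{eq:slope}
\E_\Lambda(\gamma')\ge\E_\Lambda(\gamma)-C\,W_2^2(\gamma,\gamma')\quad\text{for every plan }\gamma'.
\end{equation}
\end{theorem}

By \eqref{eq:slope}, $\gamma$ is the unique minimizer of $\E_\Lambda+W_2^2(\gamma,\cdot)/(2\Delta t)$ when $\Delta t<1/(2C)$. The Wasserstein gradient flow started at $\gamma$, defined by minimizing movements \cite{AGS}, is therefore constant.

\subsection{The particle system}

We now show that the traps also hold nearby particle configurations. Let $\Omega_i=\R^d$ and $\Lambda<\infty$, and let $K_\tau$ be the density of $\mathcal N(0,\tau^2I)$. Set
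\[
\E_{\Lambda,\tau}(\gamma)=\int c\,d\gamma+\Lambda\sum_i\KL(K_\tau*\gamma_i\|\mu_i),\qquad
\Phi_\gamma(z)=c(z)+\Lambda\sum_i\Big(K_\tau*\log\frac{K_\tau*\gamma_i}{\mu_i}\Big)(z_i).
\]
The gradient flow of $\E_{\Lambda,\tau}$ on $N$ particles is
\begin{equation}\label{eq:ode}
\dot Z_k=-\nabla\Phi_{\gamma^N_t}(Z_k),\qquad \gamma_t^N=\frac1N\sum_{k=1}^N\delta_{Z_k(t)} .
\end{equation}
This is the system of \cite{LSZ} with one more convolution applied to the score term. The extra convolution makes it a gradient system, as in the blob method of \cite{CESW}.

\begin{theorem}[Trapping of particles]\label{thm:dyn}
Let $c$ be a non-quadratic cost as in Theorem~\ref{thm:h}. For every $\theta>0$, the set $\mathcal U$ in Definition~\ref{def:complete} can be chosen to contain Gaussian mixtures with the following property. For every finite $\Lambda\ge\Lambda_0$ and every sufficiently small $\tau>0$, there is a nonempty $W_q$-open set $\mathcal B$ of plans such that, for every $N$, every solution of \eqref{eq:ode} with $\gamma_0^N\in\mathcal B$ satisfies
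\[
\gamma_t^N(A)>1-\theta\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The marginals are fixed before $\Lambda$, $\tau$ and $N$ are chosen. Since $\mathcal B$ is open, it contains laws with smooth, everywhere positive densities. If the particles are drawn independently from such a law, then almost surely $\gamma_0^N\in\mathcal B$ for all large $N$.

\begin{remark}
The set $\mathcal B$ depends on $\Lambda$ and $\tau$, and we do not claim that it contains the product coupling. Theorem~\ref{thm:dyn} does not cover the non-gradient system with a single convolution. The positive statements of Section~2 concern local minimizers and do not assert convergence of the flow.
\end{remark}

\section{Extension to the Wasserstein Barycenter Problem}

Fix weights $\lambda_j>0$ with sum one. The barycenter of $\mu_1,\dots,\mu_m$ minimizes $F(\rho)=\sum_j\lambda_jW_2^2(\rho,\mu_j)$. By \cite{AC}, $\min F$ equals the optimal multi-marginal cost for
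\begin{equation}\label{eq:bary}
c(x_1,\dots,x_m)=\sum_j\lambda_j|x_j-\bar x|^2,\qquad \bar x=\sum_j\lambda_jx_j ,
\end{equation}
and the barycenter is the law of $\bar x$ under the optimal plan. Here $q=2$. The formulation in \cite{LSZ} carries an additional unconstrained coordinate $x_0$, which adds $|x_0-\bar x|^2$ to the cost.

For absolutely continuous $\rho\in\mathcal P_2(\R^d)$, let $T_j^\rho$ be the Brenier map from $\rho$ to $\mu_j$. The standard barycenter algorithm \cite{ABCM,ZP} is
\begin{equation}\label{eq:fp}
\rho_{n+1}=\Big(\sum_j\lambda_jT_j^{\rho_n}\Big)_\#\rho_n .
\end{equation}
It preserves absolute continuity when the $\mu_j$ are absolutely continuous \cite{ABCM}. A \emph{Karcher mean} is a measure $\rho$ with $\sum_j\lambda_jT_j^\rho=\mathrm{id}$ $\rho$-almost everywhere.

Zemel and Panaretos \cite{ZP} proved that a Karcher mean is the barycenter if both it and the $\mu_j$ have bounded, positive, $C^1$ densities on $\R^d$. They conjectured that the hypotheses on the $\mu_j$ alone make the Karcher mean unique. Part (2) below disproves this.

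\begin{theorem}[Barycenters]\label{thm:bary}
Let $d\ge2$ and $m\ge3$, with arbitrary positive weights.
\begin{enumerate}
\item The cost \eqref{eq:bary} has complete traps, and traps are generic. The conclusion of Theorem~\ref{thm:dyn} holds, with or without the coordinate $x_0$.
\item In some nonempty open set of marginals, every tuple with bounded positive densities has a Karcher mean that has a bounded density and is not the barycenter.
\item There are $\kappa>0$ and nonempty $W_2$-open sets of marginals and of initial measures such that, for absolutely continuous data in these sets, the iterates \eqref{eq:fp} satisfy $F(\rho_n)\ge\min F+\kappa$ for all $n$.
\end{enumerate}
\end{theorem}

\section{Explicit Examples}

{\bf Quartic cost.} Let $c=|x-y|^4$ in the plane, with marginals close to $\frac12(\delta_0+\delta_{e_1})$ and $\frac12(\delta_0+\delta_{e_2})$. The optimal matching $0\to e_2$, $e_1\to0$ costs $1$. The other matching, $0\to0$, $e_1\to e_2$, costs $2$. It becomes guarded once an arbitrarily small mass is added at the eight pairs $((\pm2,\pm\beta),0)$ and $(0,(\pm\beta,\pm2))$, with $\beta>0$ small. The certificate is the table \eqref{eq:table} below, because $|x-y|^4-|x|^4-|y|^4=2|x|^2|y|^2$ for $x\perp y$.

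\medskip\noindent
{\bf Three measures in the plane.} Let $v_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$ and take equal weights. Appendix~\ref{app:bary} gives Gaussian mixtures $\mu_j$, $j=1,2,3$, close to the uniform measures on $\{0,\pm3v_j\}$. Their barycenter is concentrated near the points $v_k+v_{k+1}$ and has $F\approx3$. A second Karcher mean has mass about $1/3$ near the origin and about $1/9$ near each point $2v_k$, and has $F\approx10/3$.

\section{Conclusion}

The weak Ma--Trudinger--Wang condition, which governs the continuity of optimal maps, also decides whether local optimality of a plan implies global optimality. A global convergence theory for gradient particle methods must therefore restrict the cost, the marginals or the initialization. Two natural questions remain: whether traps exist for log-concave marginals with full support, and whether the flow can enter a trap from the product coupling.

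\newpage
\appendix

\section{Local Optimality under the MTW Condition}\label{app:pos}

In this appendix we assume either (H) and (MTW), or that $\Omega_i=\R^d$ and $c=h(x-y)$ with $h$ a strictly convex quadratic polynomial. In the second case $\mathfrak S=0$.

We use two standard facts about continuous costs $c\ge0$ \cite[Theorem 5.10 and its proof]{Villani}. First, a $c$-cyclically monotone set $\Gamma$ admits a real function $u$ on its first projection such that
\begin{equation}\label{eq:support}
u(x)+c(x,y)\le u(x')+c(x',y)
\end{equation}
for all $(x,y)\in\Gamma$ and all $x'$ in that projection. Second, a plan of finite cost concentrated on such a set is optimal.

\begin{lemma}\label{lem:glob}
Let $\Gamma\subset\Omega_1\times\overline\Omega_2$ be relatively closed, with dense projection on $\Omega_1$. Suppose that $\Gamma\cap(D\times\overline\Omega_2)$ is $c$-cyclically monotone for every ball $D\subset\Omega_1$ of diameter less than $r$. Then $\Gamma$ is bounded over compact subsets of $\Omega_1$, and there is a locally Lipschitz $u$ satisfying \eqref{eq:support} for all $(x,y)\in\Gamma$ and $x'\in\Omega_1$.
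\end{lemma}

\begin{proof}
Local boundedness is clear under (H). In the quadratic case, $x\mapsto(D^2h)y$ is monotone on each small ball. Testing against finitely many points whose convex hull contains a neighborhood of $x$ bounds it near $x$. By closedness, $\Gamma$ projects onto all of $\Omega_1$.

On each small ball $D$ we obtain $u_D$ satisfying \eqref{eq:support}. It is locally Lipschitz, and $\nabla u_D(x)=-\nabla_xc(x,y)$ for $(x,y)\in\Gamma$ wherever it is differentiable. Two such functions therefore differ by a constant on the overlap of their balls. The set $\Omega_1$ is diffeomorphic to a convex set, hence simply connected. So they glue to a function $u$ for which \eqref{eq:support} holds when $x'$ is near $x$.

Fix $(x_0,y_0)\in\Gamma$ and $x_1\in\Omega_1$. Join $x_0$ to $x_1$ by the curve $x_t\in\Omega_1$ along which $\nabla_yc(x_t,y_0)$ is affine in $t$. The function $f(t)=u(x_t)+c(x_t,y_0)$ has a local minimum at $0$. Suppose that $f(1)<f(0)$. Then the largest maximizer $t_*$ of $f$ lies in $(0,1)$. Choose $(x_{t_*},y_*)\in\Gamma$ and put $g(t)=c(x_t,y_0)-c(x_t,y_*)$. Near $t_*$ we have $g(t)-g(t_*)\le f(t)-f(t_*)$. Thus
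\begin{equation}\label{eq:g}
g'(t_*)=0,\qquad g(t)<g(t_*)\quad\text{for $t$ slightly larger than $t_*$}.
\end{equation}

For fixed $t$ define
\[
J(\omega)=D^2_{xx}c(x_t,Y(x_t,\omega))[\dot x_t,\dot x_t]+\omega\cdot\ddot x_t .
\]
This is $\partial_t^2c(x_t,y)$ evaluated at $y=Y(x_t,\omega)$. Let $\omega_0,\omega_*$ correspond to $y_0,y_*$. Since $\partial_t^2\nabla_yc(x_t,y_0)=0$, we have $\nabla J(\omega_0)=0$. Taylor's formula along the segment from $\omega_0$ to $\omega_*$ gives
\[
g''(t)=J(\omega_0)-J(\omega_*)=\int_0^1(1-s)\,\mathfrak S(\dot x_t,\omega_*-\omega_0)\,ds .
\]
Condition (MTW) extends to $\overline\Omega$ by continuity. Splitting $\eta$ into parts parallel and orthogonal to $\xi$ yields $\mathfrak S(\xi,\eta)\ge-C|\xi||\eta||\xi\cdot\eta|$. Since $g'=(\omega_0-\omega_*)\cdot\dot x_t$, it follows that $g''\ge-C|g'|$. By Gr\"onwall's inequality, $g'\ge0$ after $t_*$, which contradicts \eqref{eq:g}. \qed
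\end{proof}

\begin{proof}[of Theorem~\ref{thm:mtw}(1) and the quadratic case of Theorem~\ref{thm:h}]
Let $\gamma$ be an $r$-local minimizer. Take finitely many points of its support whose first coordinates lie in a ball of diameter less than $r$. Cyclically permute the first coordinates of small equal masses near these points. This preserves the marginals and moves no particle farther than $r$, so it cannot lower the cost. Hence $\supp\gamma$ is $c$-cyclically monotone over such balls. The same holds with the variables exchanged.

If $\Lambda=\infty$, Lemma~\ref{lem:glob} applies. Summing \eqref{eq:support} over cycles shows that $\gamma$ is concentrated on a $c$-cyclically monotone set, so it is optimal.

Let $\Lambda<\infty$ and $w_i=\Lambda\log(d\gamma_i/d\mu_i)$. We claim that
\begin{equation}\label{eq:first}
c(x,y)+w_1(x)\le c(x',y)+w_1(x')
\end{equation}
for $\gamma\otimes\mu_1$-almost every $((x,y),x')$ with $|x-x'|<r$. Otherwise it fails on a bounded set $G$ of positive measure on which $w_1(x)$ is bounded. Move the mass $t\mathbf 1_G\,d\gamma\,d\mu_1$ from $(x,y)$ to $(x',y)$. By convexity of $s\log s$ and monotone convergence, the right derivative of the energy at $t=0$ is
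\[
\int_G\big[c(x',y)+w_1(x')-c(x,y)-w_1(x)\big]\,d\gamma\,d\mu_1\in[-\infty,0),
\]
which contradicts local minimality.

By \eqref{eq:first}, $w_1>-\infty$ almost everywhere within distance $r$ of $\supp\gamma_1$. Since $\Omega_1$ is connected, $\gamma_1$ has a positive density. So does $\gamma_2$. Lemma~\ref{lem:glob} now gives $u$, and we put $v(y)=\sup_x[-c(x,y)-u(x)]$. Under (H) the function $v$ is Lipschitz. In the quadratic case it is semiconvex and finite on a dense set, hence locally Lipschitz. We have $c+u+v\ge0$, with equality $\gamma$-almost everywhere.

Local boundedness of the support and \eqref{eq:first} show that $w_1$ has a locally Lipschitz version. They also give $\nabla w_1=-\nabla_xc=\nabla u$ $\gamma$-almost everywhere. So $w_1-u$ is constant, and likewise $w_2-v$. Consequently $c+w_1+w_2\ge k$ for a constant $k$, with equality $\gamma$-almost everywhere, and $\E_\Lambda(\gamma)=k$.

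Let $\gamma'$ have finite energy. Since $\int e^{w_i/\Lambda}d\mu_i=1$, the Gibbs variational inequality gives $w_i^+\in L^1(\gamma_i')$ and $\int w_i\,d\gamma_i'\le\Lambda\KL(\gamma_i'\|\mu_i)$. Hence $\E_\Lambda(\gamma')\ge\int(c+w_1+w_2)\,d\gamma'\ge k$. \qed
\end{proof}

\section{From Guarded Plans to Traps}

\subsection{Persistence}

Let $\mathcal F$ be guarded and let $E_0$ be the minimum in \eqref{eq:disc}. For a grid point $a$ put
\[
Q_a=\{z:|z_i-a_i|\le\delta\text{ for all }i\}.
\]
Take $\delta$ so small that these sets are disjoint and lie in $\Omega$, and that $c$ is smooth near each $Q_o$, $o\in O$. We write $D(g,\delta')$ for an open ball.

\begin{lemma}\label{lem:swap}
For all small $\delta$ there is $\delta'\in(0,\delta)$ with the following property. Let $o\in O$, $z\in Q_o$ and $|z_i-o_i|\ge\delta/2$. Then there is a guard $g$ such that, for every $g'\in D(g,\delta')$, exchanging the $i$-th coordinates of $z$ and $g'$ produces points $\hat z,\hat g$ with
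\[
\hat z\in Q_o,\qquad c(\hat z)+c(\hat g)<c(z)+c(g').
\]
\end{lemma}

\begin{proof}
By \eqref{eq:guard} there is $b>0$, depending only on the finite configuration, and a guard $g$ with $g_i=o_i$ such that
\[
(\nabla_ic(g)-\nabla_ic(o))\cdot(z_i-o_i)\le-b|z_i-o_i|.
\]
Since $|g_i'-o_i|<\delta$, we have $\hat z\in Q_o$. Take $\delta$ so small that $\nabla_ic$ oscillates by at most $b/4$ on every $Q_a$. Integrating $\nabla_ic$ along the segment from $g'_i$ to $z_i$ gives
\[
c(\hat z)+c(\hat g)-c(z)-c(g')
\le(\nabla_ic(g)-\nabla_ic(o))\cdot(z_i-g_i')+\tfrac b2|z_i-g'_i|
\le-\tfrac{b\delta}4+C\delta' .
\]
This is negative for small $\delta'$. \qed
\end{proof}

Write $\E_{\Lambda,0}=\E_\Lambda$ and $K_0*\rho=\rho$. Define the discounted cost and energy by
\[
\tilde c=c-\sum_{o\in O}s_o\mathbf 1_{Q_o},\qquad
\tilde\E(\gamma)=\E_{\Lambda,\tau}(\gamma)-\sum_{o\in O}s_o\gamma(Q_o).
\]
The function $\tilde c$ is lower semicontinuous and bounded below. Hence $\tilde\E$ is convex and weakly lower semicontinuous. Its sublevel sets are tight because those of relative entropy are. It therefore attains its minimum.

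The next lemma does not use \eqref{eq:guard}, and it allows $O=\emptyset$.

\begin{lemma}\label{lem:level}
For every weakly open $\mathcal V\supset\mathcal F$ there are $L>E_0$ and $\varepsilon>0$ such that, if
\begin{equation}\label{eq:par}
W_q(\mu_i,\mu_i^\circ)<\varepsilon,\qquad \Lambda>1/\varepsilon,\qquad 0\le\tau<\varepsilon,\qquad \Lambda\KL(K_\tau*\mu_i\|\mu_i)<\varepsilon
\end{equation}
for all $i$, then $\emptyset\ne\{\tilde\E<L\}\subset\mathcal V$.
\end{lemma}

\begin{proof}
Suppose that the inclusion fails for $L=E_0+1/n$ and $\varepsilon=1/n$, with a witness $\gamma^n\notin\mathcal V$ for each $n$. The relative entropies in $\tilde\E(\gamma^n)$ are $O(1/n)$. By Pinsker's inequality and \eqref{eq:par}, $\gamma_i^n\to\mu_i^\circ$ weakly. A subsequence of $\gamma^n$ thus converges to a coupling $\gamma$ of the $\mu_i^\circ$ with $\int\tilde c\,d\gamma\le E_0$. Then $\gamma\in\mathcal F\subset\mathcal V$, a contradiction. This fixes $L$.

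Next, glue some $\gamma^\circ\in\mathcal F$ to optimal couplings of $\mu_i^\circ$ and $\mu_i$. This gives a coupling $\gamma$ of the $\mu_i$ with $W_q(\gamma,\gamma^\circ)\le m\varepsilon$. Since $\gamma^\circ(\partial Q_o)=0$, we have $\tilde\E(\gamma)\le E_0+o(1)$ as $\varepsilon\to0$. Decreasing $\varepsilon$ makes $\{\tilde\E<L\}$ nonempty. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:persist}]
Shrink $\mathcal V$ so that each of its elements charges $D(g,\delta')$ for every guard $g$. Apply Lemma~\ref{lem:level} with $\tau=0$, and let $\gamma\in\mathcal V$ minimize $\tilde\E$.

We claim that $\gamma$ gives no mass to $\{z\in Q_o:|z_i-o_i|\ge\delta/2\}$. Otherwise one guard $g$ serves in Lemma~\ref{lem:swap} for a subset of positive mass. Pair a small mass from this subset with an equal mass from $D(g,\delta')$, and exchange their $i$-th coordinates. The marginals do not change and $\int c\,d\gamma$ strictly decreases. No discount is lost, since $\hat z\in Q_o$ and $g'$ had no discount. This contradicts minimality.

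Put $r=\delta/2$. By the claim, mass can leave $Q_o$ only by moving farther than $r$. For any $\gamma'$, minimality of $\gamma$ gives
\[
\E_\Lambda(\gamma')-\E_\Lambda(\gamma)\ge\sum_os_o\big(\gamma'(Q_o)-\gamma(Q_o)\big).
\]
The right side is nonnegative if $W_\infty(\gamma,\gamma')\le r$. In general it is at least $-(\max_os_o)W_2^2(\gamma,\gamma')/r^2$, by Chebyshev's inequality. \qed
\end{proof}

\subsection{An invariant set for the particle system}

\begin{proposition}\label{prop:dyn}
Let $\Omega_i=\R^d$, let $\mathcal F$ be guarded, and let $\mathcal V\supset\mathcal F$ be weakly open. Put $\mu_i=K_\sigma*\mu_i^\circ$ with $\sigma>0$ small. For every large finite $\Lambda$ and all $0<\tau<\tau_0(\sigma,\Lambda)$, there is a nonempty $W_q$-open set $\mathcal B$ such that every solution of \eqref{eq:ode} starting in $\mathcal B$ is global and remains in $\mathcal V$.
\end{proposition}

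\begin{proof}
Shrink $\mathcal V$ as in the previous proof and take $L,\varepsilon$ from Lemma~\ref{lem:level}. Joint convexity of relative entropy gives $\KL(K_\tau*\mu_i\|\mu_i)\le d\tau^4/(4\sigma^4)$. So \eqref{eq:par} holds in the stated range of parameters.

\emph{Step 1: continuity.} For $\rho$ in a tight family,
\[
\big|\log(K_\tau*\rho/\mu_i)(x)\big|\le C(1+|x|^2).
\]
Therefore $\Phi_\gamma-c$ is smooth and grows at most quadratically. By dominated convergence, weak convergence of $\gamma$ implies convergence of $\Phi_\gamma$ in $C^1_{\rm loc}$. The entropy part of $\E_{\Lambda,\tau}$ equals $\int(\Phi_\gamma-c)\,d\gamma$, so it is $W_2$-continuous. Thus $\E_{\Lambda,\tau}$ is $W_q$-continuous. Differentiation under the integral gives
\[
\frac d{dt}\E_{\Lambda,\tau}(\gamma_t^N)=-\frac1N\sum_k|\dot Z_k|^2 .
\]
Since the energy is nonnegative, solutions are global.

\emph{Step 2: a barrier.} Let $\gamma^*$ minimize $\tilde\E$, with value $E_*<L$, and put $\Phi^*=\Phi_{\gamma^*}$. Finite entropy relative to a Gaussian mixture implies that $\gamma^*$ has a finite second moment. Differentiating $\tilde\E((1-t)\gamma^*+t\delta_z)$ at $t=0^+$ gives
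\[
\Phi^*(z)\ge E_*+\sum_os_o\mathbf 1_{Q_o}(z)\qquad\text{for all }z .
\]
Integrating against $\gamma^*$ shows that equality holds $\gamma^*$-almost everywhere.

Let $z\in\partial Q_o$ and take $g$ from Lemma~\ref{lem:swap}. Since $\gamma^*\in\mathcal V$, there is $g'\in D(g,\delta')$ with $\Phi^*(g')=E_*$. The function $\Phi^*-c$ is a sum of functions of single coordinates, so
\[
\Phi^*(z)+\Phi^*(g')>\Phi^*(\hat z)+\Phi^*(\hat g)\ge2E_*+s_o .
\]
Hence $\min_{\partial Q_o}\Phi^*>E_*+s_o$. By Sard's theorem, $\Phi^*|_{Q_o}$ has a regular value $\ell_o$ strictly between these two numbers. Put
\[
U_o=\{z\in Q_o:\Phi^*(z)<\ell_o\}.
\]
This set is open, its closure lies in the interior of $Q_o$, and $\gamma^*(U_o)=\gamma^*(Q_o)$. Also $\nabla\Phi^*\neq0$ on the compact set $\partial U_o$.

\emph{Step 3: invariance.} By strict convexity of entropy, all minimizers of $\tilde\E$ have the same smoothed marginals, and hence the same $\Phi$. Any minimizing sequence has a subsequence converging weakly to a minimizer. By Step 1 there is thus $E'\in(E_*,L)$ such that
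\begin{equation}\label{eq:inward}
\tilde\E(\gamma)<E'\quad\Longrightarrow\quad\nabla\Phi_\gamma\cdot\nabla\Phi^*>0\ \text{ on }\bigcup_o\partial U_o .
\end{equation}
Define
\[
\mathcal B=\Big\{\gamma\in\mathcal P_q:\ \E_{\Lambda,\tau}(\gamma)-\sum_os_o\gamma(U_o)<E'\Big\}.
\]
This set is $W_q$-open. It contains the normalized restrictions of $\gamma^*$ to large balls.

Let $\gamma_0^N\in\mathcal B$. As long as every particle that started in some $U_o$ remains in $\overline U_o$, we have
\[
\tilde\E(\gamma_t^N)\le\E_{\Lambda,\tau}(\gamma_0^N)-\sum_os_o\gamma_0^N(U_o)<E' .
\]
Suppose there is a first time at which such a particle reaches $\partial U_o$. By \eqref{eq:inward}, $\Phi^*(Z_k)$ has negative derivative at that time. This is impossible, since it reaches $\ell_o$ from below. So $\tilde\E(\gamma_t^N)<L$ for all $t$, and $\gamma_t^N\in\mathcal V$. \qed
\end{proof}

\begin{remark}\label{rem:x0}
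The proof also covers the barycenter system with the coordinate $x_0$. Add $|x_0-\bar x(z)|^2$ to $\Phi_\gamma$ and $\Phi^*$, and add its integral to the energies. Define $U_o$ by $z\in Q_o$ and $\Phi^*(x_0,z)<\ell_o$. The added term is nonnegative and vanishes on the lift $x_0=\bar x$ of $\gamma^*$. The set $U_o$ is still bounded and $\ell_o$ is still a regular value, so Step 3 is unchanged.
\end{remark}

\subsection{Complete and generic traps}

\begin{lemma}\label{lem:complete}
Suppose that guarded plans converge in $W_q$ to a plan $\pi$ with finite support in $\Omega$. Suppose also that no optimal coupling of the marginals of $\pi$ charges $\supp\pi$. Then $c$ has complete traps. If $\Omega_i=\R^d$, the conclusion of Theorem~\ref{thm:dyn} holds. If moreover $c$ is invariant under simultaneous translations and tends to infinity with $\max_{i,j}|z_i-z_j|$, then traps are generic.
\end{lemma}

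\begin{proof}
Let $A$ and $B$ be small neighborhoods of $\supp\pi$ and of the other points of its grid. Let $\int c\,d\pi$ exceed the optimal cost for its marginals by $3\kappa>0$. The set
\[
\mathcal V=\Big\{\gamma:\ \gamma(A)>1-\theta,\ \int c\,d\gamma>\int c\,d\pi-\kappa\Big\}
\]
is weakly open and contains $\pi$.

Apply Lemma~\ref{lem:level} at the marginals of $\pi$, with $O=\emptyset$ and the open set $\{\gamma(B)>1-\theta\}$. Together with the gluing bound in its proof, it gives an open neighborhood $\mathcal U_0$ of these marginals with two properties for large $\Lambda$. Every global minimizer gives $B$ mass greater than $1-\theta$, and $\min\E_\Lambda<\int c\,d\pi-2\kappa$. Choose a guarded plan $\gamma^\circ\in\mathcal V$ with marginals in $\mathcal U_0$. Theorem~\ref{thm:persist} and Proposition~\ref{prop:dyn} give the first two assertions.

For the last one, let $\nu_i$ be arbitrary finitely supported marginals. Take an optimal dual solution of their transport problem, and one of the discounted problem for $\gamma^\circ$. Translate $\gamma^\circ$ and its dual solution far away. The two dual solutions together are then feasible, with strict inequality at every grid point that mixes the two clusters.

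For every $t\in(0,1)$, the discounted minimizers with marginals $(1-t)\nu_i+t\gamma_i^\circ$ are therefore exactly the plans $(1-t)\gamma+t\gamma^\circ$, with $\gamma$ optimal for $(\nu_i)$. They form a guarded set. Their common cost exceeds the optimal one, because $\gamma^\circ$ is not optimal. As above, Theorem~\ref{thm:persist} gives traps for all nearby marginals and all large $\Lambda$. Letting $t\to0$ proves density. \qed
\end{proof}

\section{Construction of Guarded Plans}

A \emph{certificate} is a nonnegative function $\Psi(z)=c(z)-\sum_if_i(z_i)$ on a finite grid. Let $\Gamma$ be its zero set, let $O$ be a set of other grid points, and put $s_o=\Psi(o)$. For marginals carried by a plan on $\Gamma\cup O$, the minimizers of \eqref{eq:disc} are precisely the couplings concentrated on $\Gamma\cup O$.

In each construction below, every point of $\Gamma$ has a coordinate shared with no other point of $\Gamma\cup O$, and the points of $O$ have distinct first coordinates. A plan on $\Gamma\cup O$ is then determined by its marginals. Consequently, \emph{if \eqref{eq:guard} holds with guards from $\Gamma$, and $c$ is smooth near $O$, every plan with support $\Gamma\cup O$ is guarded}.

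\subsection{Failure of the MTW condition}

\begin{proof}[of Theorem~\ref{thm:mtw}(2)]
The construction is local. It needs only that $c$ is smooth near $o=(x_0,y_0)$, that $D^2_{xy}c(o)$ is invertible, and that (MTW) fails at $o$. Use the local coordinates of \cite{FKM}, defined by
\[
\nabla_yc(x(\xi),y_0)=\nabla_yc(o)+D_x\nabla_yc(o)\,\xi,\qquad
\nabla_xc(x_0,y(\eta))=\nabla_xc(o)+\eta .
\]
Let
\[
\Delta(x,y)=c(x,y)-c(x,y_0)-c(x_0,y)+c(o).
\]
As a function of $(\xi,\eta)$, it vanishes when $\xi=0$ or $\eta=0$. Since $Dx(0)=I$, we have $\nabla_\xi\Delta(0,\eta)=\eta$. The gradient $\nabla_\eta\Delta(\xi,0)$ is linear in $\xi$, so it equals $\xi$ by symmetry of mixed derivatives. Every Taylor monomial other than those of $\xi\cdot\eta$ is thus at least quadratic in each variable. Moreover, $\partial_t^2\Delta(t\xi,\eta)|_{t=0}$ differs from $D^2_{xx}c(x_0,y(\eta))[\xi,\xi]$ by an affine function of $\eta$. Hence
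\begin{equation}\label{eq:taylor}
\Delta=\xi\cdot\eta-\tfrac14\mathfrak S(\xi,\eta)+O\big((|\xi|+|\eta|)^5\big).
\end{equation}

Choose $\xi\perp\eta$ with $\mathfrak S(\xi,\eta)=-4$. For small $\epsilon>0$ put $x_*=x(\epsilon\xi)$ and $y_*=y(\epsilon\eta)$, and let
\[
X=\{x(\pm2\epsilon\xi\pm\epsilon^4e_l)\}_{l\le d},\qquad
X'=\{y(\pm2\epsilon\eta\pm\epsilon^4e_l)\}_{l\le d},
\]
with all choices of signs. Define $\Psi(x,y)=\Delta(x,y)-\phi_1(x)-\phi_2(y)$. Here $\phi_1$ takes the values $-\frac32\epsilon^4$, $\frac12\Delta(x_*,y_*)$ and $\frac32\epsilon^4$ on $x_0$, $x_*$ and $X$. The function $\phi_2$ takes the same values on $y_0$, $y_*$ and $X'$. By \eqref{eq:taylor}, the values of $\Psi/\epsilon^4$ are
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 &\ y_0\ &\ y_*\ &\ X'\ \\\hline
x_0&3&1&0\\
x_*&1&0&2\\
X&0&2&13
\end{array}
\end{equation}
where the zeros are exact and the other entries have error $O(\epsilon)$. So $\Psi$ is a certificate.

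Take $O=\{o\}$. The vectors $\nabla_xc(x_0,y)-\nabla_xc(o)$, for $y\in X'$, are $\pm2\epsilon\eta\pm\epsilon^4e_l$. Their convex hull contains $0$ in its interior. The same holds in the other variable, up to an invertible linear map. This proves \eqref{eq:guard}.

Fix $\epsilon$ and let the masses on $\{x_0\}\times X'$ and $X\times\{y_0\}$ tend to zero. We obtain guarded plans converging to $\pi=\frac12(\delta_{(x_0,y_0)}+\delta_{(x_*,y_*)})$. Since $\Delta(x_*,y_*)>0$, the unique optimal coupling of its marginals is $\frac12(\delta_{(x_0,y_*)}+\delta_{(x_*,y_0)})$. Lemma~\ref{lem:complete} applies. \qed
\end{proof}

\begin{proof}[of Theorems~\ref{thm:h} and~\ref{thm:dyn}]
The quadratic case was proved in Appendix~\ref{app:pos}. By the preceding construction and Lemma~\ref{lem:complete}, it remains to show that $h$ is quadratic if (MTW) holds wherever $x\ne y$.

The map $\nabla h$ is a homeomorphism of $\R^d$. Put $M(\omega)=D^2h((\nabla h)^{-1}\omega)$ for $\omega\ne\nabla h(0)$. Let $\xi\perp\eta$, and consider a line $\omega+s\eta$ that avoids $\nabla h(0)$. By (MTW), the function $s\mapsto M(\omega+s\eta)[\xi,\xi]$ is concave on $\R$. It is nonnegative, so it is constant. Differentiating, and using continuity for the remaining lines, we find that for $z\neq0$
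\[
D^3h(z)[\xi,\xi,w]=0\qquad\text{whenever}\qquad D^2h(z)[\xi,w]=0 .
\]
The cubic form $D^3h(z)[\xi,\xi,\xi]$ is therefore constant on the ellipsoid $D^2h(z)[\xi,\xi]=1$, which is connected since $d\ge2$. The form is odd, so it vanishes. Thus $D^3h=0$ on the connected set $\R^d\setminus\{0\}$, and $h$ is quadratic. \qed
\end{proof}

\subsection{Powers above two}

\begin{proof}[of Theorem~\ref{thm:univ}]
Assume $H=\{e_1,e_2\}^\perp$. By approximation, let $\pi$ have finite support $O=\{(x^a,y^a)\}$, where the $x^a$ are distinct, the $y^a$ are distinct, and $x^a\ne y^a$. Let $2\beta>0$ be smaller than all distances $|x^a-x^b|$ and $|y^a-y^b|$, $a\neq b$. For large $R$ put
\[
Z=\{\pm Re_2\pm\beta e_l\}_{l\le d},\qquad Z'=\{\pm Re_1\pm\beta e_l\}_{l\le d}.
\]
For $z\in Z$ and $z'\in Z'$ define
\[
f_1(x^a)=f_2(y^a)=-1,\qquad f_1(y^a+z')=|z'|^p+1,\qquad f_2(x^a+z)=|z|^p+1 .
\]
Then $\Psi(x^a,y^b)\ge2$. Next,
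\[
\Psi(x^b,x^a+z)=|x^a-x^b+z|^p-|z|^p .
\]
This vanishes for $a=b$ and is positive otherwise, by the choice of $\beta$. The same holds for $\Psi(y^a+z',y^b)$. Finally,
\[
\Psi(y^a+z',x^b+z)=(2^{p/2}-2+o(1))R^p>0\qquad(R\to\infty).
\]
So $\Psi$ is a certificate, with zeros $(x^a,x^a+z)$ and $(y^a+z',y^a)$.

The gradients $\nabla_xc(x^a,x^a+z)=-p|z|^{p-2}z$ have a convex hull containing the centered ball of radius $p(R-\beta)^{p-2}\beta/\sqrt d$. This radius tends to infinity. The second variable is symmetric, so \eqref{eq:guard} holds for large $R$.

Letting the guard masses vanish gives guarded plans converging to $\pi$ in $W_p$. Apply Theorem~\ref{thm:persist} to each of them, with $\Lambda=\infty$, shrinking neighborhoods $\mathcal V$ and Gaussian mixture marginals. The resulting local minimizers converge weakly to $\pi$. They converge in $W_p$ because their marginals do.

For the last assertion, choose $\pi$ with equal marginals and positive cost. The optimal costs then tend to zero, while the costs of the local minimizers do not. \qed
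\end{proof}

\subsection{Barycenters}\label{app:bary}

\begin{proof}[of Theorem~\ref{thm:bary}(1)]
Use the variables $y_j=\lambda_jx_j$ and write $S=\sum_jy_j=\bar x$. Up to functions of single coordinates, $c=-|S|^2$. Certificates thus have the form $\sum_j\psi_j(y_j)-|S|^2$. We take $O=\{o\}$ with $o=(0,\dots,0)$. Condition \eqref{eq:guard} becomes
\begin{equation}\label{eq:guardbary}
0\in\operatorname{int}\operatorname{conv}\{S(g):g\text{ is a guard},\ g_j=0\}\qquad\text{for every }j .
\end{equation}
First let $m=3$.

\emph{Step 1: the limiting configuration.} Let $v_k$, $k\in\mathbb Z/6\mathbb Z$, be the vertices of a regular hexagon on the unit circle of a plane in $\R^d$. Let $y_j$ range over $\{0,\pm v_j\}$, and let $n$ be the number of nonzero coordinates of a grid point. The possible values of $|S|^2$ are
\[
0\ \ (n=0),\qquad 1\ \ (n=1),\qquad 3\text{ or }1\ \ (n=2),\qquad 4\text{ or }0\ \ (n=3).
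\]
Hence $\Psi_0=1+n-|S|^2$ is a certificate. It vanishes exactly at six \emph{pairs}, with nonzero entries $v_k,v_{k+1}$, and six \emph{triples}, with entries $v_{k-1},v_k,v_{k+1}$. The twelve corresponding sums are at mutual distance at least $1$.

Let $\pi$ have mass $1/3$ at $o$ and $1/9$ at each triple. Its marginals are uniform. The function $\frac32n-|S|^2$ is also a certificate, and it vanishes only at $o$ and at the pairs. The uniform measure on the pairs has the same marginals as $\pi$. So every optimal coupling is concentrated on $o$ and the pairs. The mean of $n$ is $2$ under every coupling, which excludes $o$. Thus no optimal coupling charges $\supp\pi$.

\emph{Step 2: separating the atoms.} Give each triple one label, $\zeta=S$. Give each pair the $2d$ labels $\zeta=S\pm e_l/3$. Write $S_\zeta$ and $n_\zeta$ for the sum and the number of nonzero entries of the tuple that carries $\zeta$. Each label is strictly closer to $S_\zeta$ than to any of the other eleven sums.

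For each label, add $\epsilon\zeta$ to all nonzero coordinates of its tuple. Let $\Gamma$ be the set of tuples obtained. For small $\epsilon>0$, their nonzero $j$-th coordinates are all different. On the new grid define
\[
\psi_j(0)=\tfrac13-2\epsilon,\qquad
\psi_j(v+\epsilon\zeta)=\tfrac43+\epsilon\big(4+|\zeta|^2-|\zeta-S_\zeta|^2\big)+\epsilon^2n_\zeta|\zeta|^2 .
\]
Every new grid point lies within $O(\epsilon)$ of an old one, and $\Psi=\Psi_0+O(\epsilon)$. So $\Psi>0$ unless the old point is a pair or a triple.

In that case let $S,n$ belong to the old point, so that $|S|^2=n+1$. Let $\zeta_1,\dots,\zeta_n$ be the labels of the nonzero coordinates of the new point. Since $4n-2(3-n)-n(n+1)=0$ for $n=2,3$, expanding the square gives
\[
\Psi=\epsilon\sum_{k=1}^n\big(|\zeta_k-S|^2-|\zeta_k-S_{\zeta_k}|^2\big)
+\epsilon^2\Big(\sum_{k=1}^nn_{\zeta_k}|\zeta_k|^2-\Big|\sum_{k=1}^n\zeta_k\Big|^2\Big).
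\]
If some $S_{\zeta_k}\ne S$, the first sum is positive, and $\Psi>0$ for small $\epsilon$. Otherwise $\Psi=\epsilon^2\sum_{k<l}|\zeta_k-\zeta_l|^2$. Thus $\Psi$ is a certificate with zero set $\Gamma$.

For each $j$, the two pairs with $y_j=0$ have opposite sums $\pm S$. The corresponding points of $\Gamma$ have sums $\pm(1+2\epsilon)S\pm\frac23\epsilon e_l$. This proves \eqref{eq:guardbary}. Letting $\epsilon$ and the masses of the perturbed pairs tend to zero gives guarded plans converging to $\pi$.

\emph{Step 3: more marginals.} Let $k=m-2$. Replace the coordinate $y_3$ by $k$ copies of $y_3/k$, and give the atom $y/k$ the potential $\psi_3(y)/k$. At the grid point $(y_1,y_2,y^{(1)}/k,\dots,y^{(k)}/k)$, the new certificate equals
\[
\frac1k\sum_{l}\Psi(y_1,y_2,y^{(l)})+\frac1k\sum_l|y^{(l)}-\bar y|^2,\qquad \bar y=\frac1k\sum_ly^{(l)} .
\]
Its zeros are exactly the copies of the old zeros. This applies to all the certificates above, so Steps 1 and 2 hold for every $m\ge3$. Lemma~\ref{lem:complete} and Remark~\ref{rem:x0} complete the proof. \qed
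\end{proof}

\begin{proof}[of Theorem~\ref{thm:bary}(2)]
Let $\gamma$ be a trap for $\Lambda=\infty$, as given by part (1), and let the $\mu_j$ have bounded positive densities. Fix $j$ and put $w_j=\bar x-\lambda_jx_j$. The cost couples $x_j$ to the other coordinates only through the term $-2\lambda_jx_j\cdot w_j$.

Permuting nearby $j$-th coordinates, as in Appendix~\ref{app:pos}, shows that the support of $(x_j,w_j)_\#\gamma$ is cyclically monotone over small balls. By Lemma~\ref{lem:glob} it is cyclically monotone, so $w_j\in\partial u_j(x_j)$ for a convex function $u_j$. Therefore
\begin{equation}\label{eq:brenier}
x_j=\nabla\varphi_j(\bar x)\quad\gamma\text{-a.e.},\qquad \varphi_j=\big(u_j+\tfrac{\lambda_j}2|\cdot|^2\big)^* ,
\end{equation}
where $\varphi_j$ is convex and $\nabla\varphi_j$ is $\lambda_j^{-1}$-Lipschitz.

Let $\rho=\bar x_\#\gamma$. For a compact set $G$,
\[
\rho(G)\le\mu_j(\nabla\varphi_j(G))\le\lambda_j^{-d}\|\mu_j\|_\infty|G| ,
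\]
so $\rho$ has a bounded density. By \eqref{eq:brenier}, $T_j^\rho=\nabla\varphi_j$ and $\sum_j\lambda_jT_j^\rho=\mathrm{id}$ $\rho$-almost everywhere. Thus $\rho$ is a Karcher mean, and $F(\rho)=\int c\,d\gamma>\min F$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bary}(3)]
Take $\gamma^\circ$, $\mathcal V$ and $\kappa$ from the proof of Lemma~\ref{lem:complete}, applied to the construction in part (1). For marginals near $\mu_j^\circ=\gamma_j^\circ$, every plan in $\mathcal V$ has cost at least $\min F+\kappa$. Put $\rho^\circ=\bar x_\#\gamma^\circ$.

By Theorem~\ref{thm:persist}, $\gamma^\circ$ is a weak limit of plans as in part (2). Cyclical monotonicity passes to weak limits, so \eqref{eq:brenier} also holds for $\gamma^\circ$. Since $\varphi_j$ is $C^1$, the only optimal coupling of $\rho^\circ$ and $\mu_j^\circ$ is $(\bar x,x_j)_\#\gamma^\circ$.

For absolutely continuous $\rho$, put $\gamma_\rho=(T_1^\rho,\dots,T_m^\rho)_\#\rho$. Let $\rho\to\rho^\circ$ weakly and $\mu_j\to\mu_j^\circ$ in $W_2$. By the uniqueness just shown,
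\[
(\mathrm{id},T_j^\rho)_\#\rho\to(\mathrm{id},\nabla\varphi_j)_\#\rho^\circ\qquad\text{weakly}.
\]
This has two consequences. First, $\gamma_\rho\to\gamma^\circ$ weakly, and hence in $W_2$. So $\int\tilde c\,d\gamma_\rho\to E_0$.

Second, let $D$ be the closed ball of radius $\delta$ about $0$, with $\delta$ so small that $D$ lies in each of the open sets in \eqref{eq:guardbary}. For every guard $g$ with $g_j=0$, the support of $(\mathrm{id},T_j^\rho)_\#\rho$ contains points $(x',y')\to(S(g),0)$. For $\rho$-almost every $x\in D$, monotonicity gives
\[
(T_j^\rho(x)-y')\cdot(x'-x)\le0 .
\]
We may choose $g$ with $T_j^\rho(x)\cdot(S(g)-x)\ge b|T_j^\rho(x)|$, for a constant $b>0$ independent of $x$. It follows that $T_j^\rho\to0$ essentially uniformly on $D$. Hence there is a weak neighborhood $\mathcal W$ of $\rho^\circ$ such that, for marginals close to $(\mu_j^\circ)$,
\begin{equation}\label{eq:absorb}
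\gamma_\rho(Q_o)\ge\rho(D)\qquad\text{for all absolutely continuous }\rho\in\mathcal W\cap\mathcal P_2 .
\end{equation}

Shrink $\mathcal V$ so that $\bar x_\#\mathcal V\subset\mathcal W$. Take $L>E_0$ from Lemma~\ref{lem:level}, with $\Lambda=\infty$ and $\tau=0$, and write $\gamma^n=\gamma_{\rho_n}$. By the first consequence, $\int\tilde c\,d\gamma^0<L$ when $\rho_0$ and the marginals are close enough to $\rho^\circ$ and $(\mu_j^\circ)$.

Suppose that $\int\tilde c\,d\gamma^n<L$. Then $\gamma^n\in\mathcal V$, so $\rho_{n+1}=\bar x_\#\gamma^n\in\mathcal W$. Since $\bar x(Q_o)\subset D$, inequality \eqref{eq:absorb} gives $\gamma^{n+1}(Q_o)\ge\gamma^n(Q_o)$. Also
\[
\int c\,d\gamma^{n+1}\le F(\rho_{n+1})\le\int c\,d\gamma^n .
\]
The first inequality holds because $\bar x$ minimizes $x\mapsto\sum_j\lambda_j|x-x_j|^2$. The second follows from the couplings $(\bar x,x_j)_\#\gamma^n$. Thus $\int\tilde c\,d\gamma^{n+1}<L$. By induction, $\gamma^n\in\mathcal V$ for all $n$, and
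\[
F(\rho_n)\ge\int c\,d\gamma^n\ge\min F+\kappa .
\]
\qed
\end{proof}

\end{document}
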